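\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\rand}{\mathrm{rand}}

\title{The Order of Zero-Shot Generalization from Fixed and Random Training Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning agents are often trained in a few environments and then deployed in nearby ones. Derivatives of the dynamics with respect to the context help: the context-enhanced Bellman equation (CEBE) has error $O(h^2)$ at distance $h$ from the training context. In this work, we ask which exponent is best possible when the agent has $N$ training contexts and sees derivatives only along its own trajectories. We consider smooth transition densities with $d\ge N$ context parameters and make no coverage assumption. If the contexts are chosen deterministically, the best exponent is $2$, however many derivatives and episodes are available. It is also $2$ for random contexts with first derivatives. With random contexts and higher derivatives, it is exactly $4N$: this is the largest exponent reachable with as many episodes, up to a constant, as direct sampling in the test context would need. We obtain this from matching upper and lower bounds on the minimax error. For general $N$, the exponent grows like $N^{1/d}$ with fixed contexts and like $N^{1+1/d}$ with random ones. The same exponents govern policy selection.
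\end{abstract}

\section{Introduction}

Training environments can be much more expensive than training episodes. A laboratory may be able to build two or three versions of a device and run each of them many times, while the final policy has to work across a range of physical parameters. It is therefore useful to know how much a small number of environments reveals about their neighbors.

\citet{chapman2025} study this problem in contextual Markov decision processes (CMDPs) where every observed transition comes with its derivative in the context. Their context-enhanced Bellman equation (CEBE) linearizes the model at the training context, and they prove that its $Q$-function has error $O(h^2)$ at distance $h$. One might expect that $r$ derivatives would give error $O(h^{r+1})$. This is true if the derivatives are known at every transition. An agent, however, sees them only where it goes. A state that is entered with probability $c^2$ is never visited at $c=0$, and no derivative observed there discloses its reward.

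This raises the question of what order of accuracy $N$ training contexts can support. The answer depends on where a probability can vanish as a function of the context, and so it is a question about nonnegative polynomials. It also depends strongly on whether the training contexts are random. \citet{chapman2025} use local domain randomization as a benchmark for their derivative-based method. We show that combining the two ideas achieves an order that neither achieves alone.

\subsection{Our Contributions}

We say that order $\omega$ is attained if the error is $O(h^\omega)$ with $h^{-2\omega}$ episodes per context. This is the number of episodes needed for that accuracy even in the test context itself. Our contributions are as follows:
\begin{enumerate}
\item We determine the minimax error with $N\le d$ random training contexts, where $d$ is the context dimension. The resulting orders are shown in Table~\ref{tab:orders}.
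\item We determine the best order with fixed contexts for all $N$ and $d$. With random contexts we determine it exactly when $N\le d$ or $d=1$, and up to a factor depending on $d$ otherwise. For example, when $d=5$, order $8$ requires $56$ fixed contexts but only $2$ random ones.
\item We give one estimator, \emph{randomized context enhancement} (RCE), that attains all of the upper bounds on arbitrary state spaces. The overlap it needs is derived from smoothness and nonnegativity.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & First derivatives & At least $8N$ derivatives\\
\midrule
Fixed contexts & $2$ & $2$\\
Random contexts & $2$ & $4N$\\
\bottomrule
\end{tabular}
\caption{The best attainable order with $N\le d$ training contexts.}
\label{tab:orders}
\end{table}

Section~\ref{sec:background} describes the setting and Section~\ref{sec:theory} states the results. Section~\ref{sec:rce} presents RCE, Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{app:theory}.

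\subsection{Related Works}

The closest work is that of \citet{chapman2025}, from which we take the setting and the derivative observations. Their $O(h^2)$ bounds compare two fully specified models, so they do not address what can be learned from trajectories. \citet{modi2018} and \citet{cho2026} cover the context space using bounds that are linear in the distance between contexts, which corresponds to order one. \citet{chen2022} analyze domain randomization with policies that adapt to the test environment during deployment. A recent preprint \citep{local2027} contrasts worst-case and generic reference points for derivatives with respect to the \emph{policy} in a single MDP.

Extrapolation in a simulation parameter by likelihood ratios and their derivatives is classical \citep{rubinstein1993}. See \citet{dong2018} for metamodeling and \citet{tirinzoni2018} for transfer in reinforcement learning. RCE uses the balance heuristic of \citet{veach1995} with truncation \citep{ionides2008}, a combination also used by \citet{papini2019}. \citet{mehrabi2024} obtain rates for truncated estimators under an assumed polynomial tail bound on the density ratio, and our bias--variance calculation is of the same kind. \citet{roy2018} select proposal distributions numerically for a given family. We instead prove a tail bound for every smooth family, show how its exponent grows with $N$, and show that the resulting rate is optimal among all designs and estimators.

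The idea that nonnegativity constrains derivatives goes back to \citet{glaeser1963}. The number of fixed contexts that we need equals the number of nodes in a Gaussian cubature formula \citep{berens1995}, and we claim no novelty for the elementary fact behind it (Lemma~\ref{lem:lattice}). Minimax justifications of randomization are familiar in experimental design \citep{wu1981}.

\section{Contextual Markov Decision Processes}
\label{sec:background}

A CMDP assigns to each context $c\in\mc C$ an MDP $(\mc S,\mc A,\mc T^c,R^c,\gamma)$. We fix $\gamma\in(0,1)$ and let $\mc C$ be the open unit ball of $\R^d$. The initial state distribution does not depend on $c$. For a policy $\pi:\mc S\to\Delta(\mc A)$, let
\[
J(\pi,c)=\E\sum_{t\ge0}\gamma^tR^c(s_t,a_t,s_{t+1}),
\]
which we shorten to $J(c)$ when $\pi$ is fixed. We write $B_h$ for the closed ball of radius $h$ about the origin, $D^j$ for the $j$th derivative in the context, and $\mc P_k$ for the polynomials on $\R^d$ of degree at most $k$.

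\paragraph{Structural Assumptions}
We work in the case that \citet{chapman2025} call transitions with differentiable measure. Fix an integer $r\ge1$.
\begin{enumerate}
\item The transitions have densities $\mc T^c(s'|s,a)$ with respect to a $\sigma$-finite measure $ds'$. The densities and the deterministic rewards are jointly measurable and $C^{r+1}$ in $c$.
\item We have $\|D^jR^c\|\le1$ for $0\le j\le r+1$. Also $\|D^j\mc T^c(s'|s,a)\|\le M(s'|s,a)$ for all $c$ and $1\le j\le r+1$, where $\int M(s'|s,a)\,ds'\le1$.
\item On a transition $(s,a)\mapsto s'$ in context $c$, the agent observes $D^jR^c(s,a,s')$ and $D^j\mc T^c(s'|s,a)$ for $0\le j\le r$.
\end{enumerate}
Compared with that work, we bound derivatives by an integrable envelope, and we let the agent see the density itself ($j=0$). We need no regularity in states or actions, and $\gamma$ need not be small.

\paragraph{Training Protocol}
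A \emph{design} is a probability distribution for the training contexts $(c_1,\dots,c_N)\in B_h^N$. It is \emph{fixed} if it is a point mass. The contexts are drawn once, and $\pi$ is run for $n$ episodes in each of them. As usual for discounted problems, an episode stops after each transition with probability $1-\gamma$. The agent then outputs a function $\widehat J$. The minimax error is
\[
\mc R_\rand(h,n)=\inf_{\text{design},\,\widehat J}\ \sup_{\text{CMDP},\,\pi}\ \E\sup_{c\in B_h}|\widehat J(c)-J(\pi,c)|,
\]
where the expectation includes the draw of the contexts. Restricting to fixed designs gives $\mc R_\fix(h,n)$.

The symbols $\lesssim$ and $\asymp$ hide positive constants depending only on $d,N,r,\gamma$. All statements are for $0<h\le h_0$, where $h_0\le1/2$ depends on the same parameters.

\section{Minimax Theory of Context Generalization}
\label{sec:theory}

\subsection{The Order of Generalization}

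The error in a single sampled context is already of size $n^{-1/2}$ in the worst case. We therefore define the \emph{order of generalization} as
\[
\omega_\rand=\sup\bigl\{\omega>0:\ \mc R_\rand(h,\lceil h^{-2\omega}\rceil)=O(h^\omega)\text{ as }h\to0\bigr\},
\]
and define $\omega_\fix$ in the same way. Our bounds involve the integers
\begin{equation}\label{eq:integers}
\alpha=\min\Bigl\{j:\tbinom{d+j}{d}>N\Bigr\},\qquad k=\lfloor N^{1/d}\rfloor,\qquad N'=k^d\lfloor N/k^d\rfloor,\qquad \kappa=kN'.
\end{equation}
Since $\dim\mc P_\alpha>N$, any $N$ points are zeros of a nonzero polynomial in $\mc P_\alpha$. If $N\le d$, then $\alpha=k=1$ and $\kappa=N$. If $d=1$, then $\alpha=k=N$ and $\kappa=N^2$.

\subsection{Fixed and Random Training Contexts}

Our main result gives the minimax error when there are at most as many training contexts as context parameters.

\begin{theorem}[Minimax error with random contexts]\label{thm:main}
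Let $N\le d$, and suppose that $N=1$ or $n\le h^{-(r+1)}$. Then
\[
\mc R_\rand(h,n)\asymp n^{-1/2}+h^{r+1}+\max_{\substack{2\le m\le r\\ m\text{ even}}}h^{\frac{m^2}{m+N}}\,n^{-\frac{N}{m+N}},
\]
where an empty maximum is zero. The lower bound holds for all $n$. The upper bound is attained by RCE with independent uniform contexts in $B_h$.
\end{theorem}

\begin{proof}[Proof sketch]
The likelihood of an episode is a smooth nonnegative function of the context. After normalization, it is close on $B_h$ to a nonnegative polynomial of some even degree $m$, and the episodes that need degree $m$ have total mass $O(h^m)$. Such a function is below $1/u$ times its maximum at all $N$ random contexts with probability $O(u^{-N/m})$. This bounds the tail of the importance weights, and truncation gives the rate. For the lower bound, we attach a state to each affine function $q$ in a fine net and enter it with probability proportional to $q^m$. Whichever contexts are drawn, one of these functions nearly vanishes at all of them, and the reward of its state stays hidden.
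\end{proof}

Theorem~\ref{thm:main} also gives the cost of exceeding order $4N$. Let $\omega\ge4N$ be a multiple of $4$, let $\sigma=\omega+\omega^2/(4N)$, and let $r\ge\sigma$. Since
\begin{equation}\label{eq:square}
\frac{m^2+\sigma N}{m+N}=\omega+\frac{(m-\omega/2)^2}{m+N},
\end{equation}
on the order of $h^{-\omega-\omega^2/(4N)}$ episodes are necessary and sufficient for error $O(h^\omega)$. With fixed contexts, in contrast, the error has a floor that no amount of data removes.

\begin{theorem}[Minimax error with fixed contexts]\label{thm:fixed}
For all $N,d,n$ and $r\ge2\alpha-1$,
\[
\mc R_\fix(h,n)\asymp n^{-1/2}+h^{2\alpha}.
\]
The lower bound holds for every $r$.
\end{theorem}

For $N=r=1$, this shows that the $O(h^2)$ accuracy of the CEBE can be achieved for returns from trajectories alone. It also shows that $d$ fixed contexts with any number of derivatives give the same order as one context with one derivative. The next theorem collects the orders.

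\begin{theorem}[Orders of generalization]\label{thm:orders}
If $r\ge2\alpha-1$, then $\omega_\fix=2\alpha$. If $r\ge8\kappa$, then
\[
N^{1+1/d}\le4\kappa\le\omega_\rand\le4N\alpha\le4d\,N^{1+1/d}.
\]
In particular, for such $r$, $\omega_\rand=4N$ when $N\le d$ and $\omega_\rand=4N^2$ when $d=1$. If $r=1$ and $N\le d$, then $\omega_\rand=2$.

The bound $\omega_\rand\le4N\alpha$ holds for every $r$. It remains true if the context of each of the $nN$ episodes is chosen adaptively in $B_h$, provided that at most $N$ distinct contexts are used.
\end{theorem}

The same orders apply to choosing a policy. Let $\Pi$ be a finite set of policies, each run for $n$ episodes in each training context. The \emph{regret} of a rule $c\mapsto\widehat\pi_c\in\Pi$ is $\sup_{c\in B_h}[\max_{\pi\in\Pi}J(\pi,c)-J(\widehat\pi_c,c)]$. Its order is defined as above, using the worst-case expected regret.

\begin{theorem}[Policy selection]\label{thm:policies}
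The rule that maximizes the RCE estimates has expected regret at most $2|\Pi|$ times the worst-case expected error of RCE. Conversely, already for $|\Pi|=2$, no rule has order above $2\alpha$ with a fixed design or above $4N\alpha$ with a random design.
\end{theorem}

For a tabular CMDP we may take $\Pi$ to be all deterministic policies. Regret at most $\epsilon$ then means $(B_h,\epsilon)$-optimality in the sense of \citet{chapman2025}.

\section{Randomized Context Enhancement}
\label{sec:rce}

For an episode $x=(s_0,a_0,\dots,s_\tau,a_\tau,s_{\tau+1})$, put
\[
p(c,x)=\prod_{t=0}^{\tau}\mc T^c(s_{t+1}|s_t,a_t),\qquad g(c,x)=R^c(s_\tau,a_\tau,s_{\tau+1}).
\]
The law of $x$ in context $c$ is $p(c,x)\,d\lambda(x)$. Here $\lambda$ combines the initial distribution, the policy, the measures $ds'$ and the stopping probabilities $\Prob(\tau=t)=(1-\gamma)\gamma^t$, so it does not depend on $c$. Hence
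\begin{equation}\label{eq:J}
(1-\gamma)J(c)=\int p(c,x)g(c,x)\,d\lambda(x).
\end{equation}
From an episode collected at $c_i$, the agent can compute the degree-$r$ Taylor polynomials $p_i(\cdot,x)$ and $g_i(\cdot,x)$ of $p(\cdot,x)$ and $g(\cdot,x)$ at $c_i$. Given a truncation level $\Lambda\ge1$, define
\begin{equation}\label{eq:rce}
W_i(c,x)=\min\Bigl\{\Lambda,\ \frac{p_i(c,x)^+}{\sum_{j=1}^Np_i(c_j,x)^+}\Bigr\},\qquad
\widetilde J(c)=\frac1{(1-\gamma)n}\sum_{i=1}^N\ \sum_{x\text{ from }c_i}W_i(c,x)\,g_i(c,x).
\end{equation}
The denominator in $W_i$ is at least $p(c_i,x)$, which is almost surely positive.

We take $c_i=hz_i$, with one of the following designs for $z_1,\dots,z_N$.

\paragraph{Random Design}
If $k=1$, the $z_i$ are independent and uniform in $O_i=B_1$. If $k\ge2$, fix a set $G$ of $k$ real numbers with $G^d\subset B_{1/2}$, and let $y_1,\dots,y_{N'}$ list each point of $G^d$ equally often. For $i\le N'$, draw $z_i$ independently and uniformly from $O_i=y_i+B_\eta$, where $\eta$ is the constant of Lemma~\ref{lem:small}. Set the remaining $z_i$ to $0$.

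\paragraph{Fixed Design}
Scale the lattice $\{z\in\mathbb Z_{\ge0}^d:\sum_jz_j\le\alpha-1\}$ to fit in $B_1$. It has $\binom{d+\alpha-1}{d}\le N$ points. Use these and set the remaining $z_i$ to $0$.

\begin{algorithm}[h]
\caption{Randomized context enhancement}
\begin{algorithmic}[1]
\State Given: policy $\pi$, radius $h$, a design, a level $\Lambda$, and a fixed set $\mc Y\subset B_1$ of nodes on which interpolation by $\mc P_r$ is uniquely solvable.
\State Draw $c_1,\dots,c_N$ and collect $n$ episodes in each context.
\State Compute $\widetilde J(hy)$ by \eqref{eq:rce} for each $y\in\mc Y$.
\State Return the polynomial $\widehat J\in\mc P_r$ that interpolates these values.
\end{algorithmic}
\end{algorithm}

\section{Worked Example}
\label{sec:example}

The case $N=d=1$ illustrates where the exponents $2$ and $4$ come from. Suppose that a state with unknown reward is entered with probability proportional to $(c-y)^2$. If the training context is fixed, the worst case has $y=c_1$. The state is then never seen, although it has probability about $h^2$ somewhere in $B_h$.

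If $c_1$ is random, a single such state will usually be found. A hard CMDP instead divides the probability among $1/\delta$ states whose zeros $y$ are spaced $\delta h$ apart. The state whose zero is nearest to $c_1$ has training probability about $\delta^3h^2$ and test probability about $\delta h^2$. It can stay hidden as long as $n\delta^3h^2\lesssim1$, which leaves an error of about $h^{4/3}n^{-1/3}$. This meets the sampling error $n^{-1/2}$ at $n=h^{-8}$, where both equal $h^4$. By Theorem~\ref{thm:main}, one random context and three derivatives attain this order in every dimension.

\section{Conclusion}
\label{sec:conclusion}

When context derivatives are observed along trajectories, the order of generalization is limited by states whose probabilities nearly vanish at all training contexts. With at most $d$ fixed contexts, this limit is the order $2$ of the CEBE. With random contexts and higher derivatives, each of the first $d$ contexts adds four orders.

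Several limitations remain. For $2\le d<N$, our bounds on $\omega_\rand$ do not match in general. For $2\le N\le d$, we only locate the least $r$ that gives order $4N$ between $4N-1$ and $8N$. The constants depend on $d,N,r,\gamma$, and some come from a compactness argument. The lower bounds for random designs use state spaces that grow as $h\to0$, so a bound on the number of states could allow faster rates. Finally, we assume exact derivatives of transition densities. This excludes the deterministic dynamics used in context sample enhancement, and we have not tested RCE experimentally.

\appendix
\section{Theory}
\label{app:theory}

\subsection{Preliminaries}

We give spaces of polynomials the Euclidean norm of their coefficients. For bounded degree, this is equivalent to the supremum norm on $B_1$. We use two published results.

\begin{itemize}
\item \textbf{Sublevel sets} \citep{carbery1999}. Let $\mu\ge1$, and let $\varphi$ be $C^\mu$ on an interval with $|\varphi^{(\mu)}|\ge\eta>0$. Then $\{|\varphi|\le t\}$ has measure at most $C_\mu(t/\eta)^{1/\mu}$.
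\item \textbf{Zeros on a grid} \citep{dvir2013}. If $q\in\mc P_m$ is nonzero and $G\subset\R$ is finite, then the vanishing orders of $q$ at the points of $G^d$ sum to at most $m|G|^{d-1}$.
\end{itemize}

We first pass from smoothness of transitions to smoothness of episodes.

\begin{lemma}[Envelope]\label{lem:envelope}
Let $\rho=1-\gamma$. There is a function $w\ge0$ with $\int w\,d\lambda\lesssim1$ such that $\|D^jp(c,x)\|\le w(x)$ for all $c\in B_\rho$ and $0\le j\le r+1$. For $h\le\rho$, the function $J$ is within $O(h^{r+1})$ of an element of $\mc P_r$, uniformly on $B_h$.
\end{lemma}

\begin{proof}
Let $U=\mc T^0+\rho M$. On $B_\rho$ we have $\mc T^c\le U$ and $\|D^j\mc T^c\|\le U/\rho$ for $1\le j\le r+1$. The product rule writes $D^jp$ as a sum of $(\tau+1)^j$ terms, each with at most $j$ differentiated factors. So we may take
\[
w(x)=\Bigl(\frac{\tau+1}{\rho}\Bigr)^{r+1}\prod_{t=0}^\tau U(s_{t+1}|s_t,a_t).
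\]
Since $\int U\,ds'\le1+\rho$,
\[
\int w\,d\lambda\le\sum_{t\ge0}(1-\gamma)\gamma^t\Bigl(\frac{t+1}{\rho}\Bigr)^{r+1}(1+\rho)^{t+1}.
\]
This converges because $\gamma(1+\rho)=1-\rho^2<1$. The derivatives of $pg$ up to order $r+1$ are bounded by $2^{r+1}w$. Integrating its Taylor expansion at $0$ in \eqref{eq:J} proves the last claim.
\end{proof}

\subsection{RCE approximation error}

Let $F(x)=\sup_{c\in B_h}p(c,x)$. We measure the mass that a design covers poorly by
\[
\Phi(u)=\E\int F(x)\,\mathbf 1\Bigl\{u\max_ip(c_i,x)\le F(x)\Bigr\}\,d\lambda(x),\qquad u\ge1,
\]
where the expectation is over the design. Since $F\le w$, we always have $\Phi\lesssim1$.

\begin{lemma}\label{lem:error}
For every design and every $\Lambda\ge1$, RCE satisfies
\[
\E\sup_{B_h}|\widehat J-J|\lesssim\bigl(1+(N-1)\Lambda\bigr)h^{r+1}+\Phi(\Lambda)+\Bigl(\frac1n+\frac1n\int_1^\Lambda\Phi(u)\,du\Bigr)^{1/2}.
\]
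\end{lemma}

\begin{proof}
Interpolation at $h\mc Y$ reproduces $\mc P_r$, and its operator norm in the supremum norm on $B_h$ does not depend on $h$. By Lemma~\ref{lem:envelope},
\[
\sup_{B_h}|\widehat J-J|\lesssim h^{r+1}+\sum_{y\in\mc Y}|\widetilde J(hy)-J(hy)|.
\]
It therefore suffices to bound $\E|\widetilde J(c)-J(c)|$ for one $c\in B_h$.

Write $p=p(c,x)$, $g=g(c,x)$ and $S=\sum_jp(c_j,x)$. Let $W=\min\{\Lambda,p/S\}$, with $W=0$ if $S=0$, so that $SW=\min\{\Lambda S,p\}$. Define $J^\circ$ as in \eqref{eq:rce} with $Wg$ in place of $W_ig_i$.

\emph{Taylor error.} On $B_h$ the errors of $p_i$ and $g_i$ are at most $e=2wh^{r+1}$ and $2h^{r+1}$, respectively. In particular $|g_i|\le3$. Let $S_i$ be the denominator in \eqref{eq:rce}. Its $i$th term is exact, so $|S_i-S|\le(N-1)e$. Where $p(c_i,x)>0$, we get
\begin{align*}
S|W_i-W|&\le|S_iW_i-SW|+\Lambda|S_i-S|\\
&=\bigl|\min\{\Lambda S_i,p_i(c,x)^+\}-\min\{\Lambda S,p\}\bigr|+\Lambda|S_i-S|\\
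&\le\bigl(1+2(N-1)\Lambda\bigr)e.
\end{align*}
Also $|W_ig_i-Wg|\le3|W_i-W|+2h^{r+1}W$. We integrate this against $p(c_i,x)\le S$ and use $\int SW\,d\lambda\le1$ to obtain
\[
\E|\widetilde J(c)-J^\circ|\lesssim\bigl(1+(N-1)\Lambda\bigr)h^{r+1}.
\]

\emph{Bias.} Given the contexts, $(1-\gamma)J^\circ$ has mean $\int\min\{\Lambda S,p\}\,g\,d\lambda$. By \eqref{eq:J}, its absolute bias is at most $\int p\,\mathbf 1\{\Lambda S<p\}\,d\lambda$. The expectation of this quantity is at most $\Phi(\Lambda)$.

\emph{Variance.} Given the contexts, the episodes are independent. The conditional variance of $(1-\gamma)J^\circ$ is thus at most
\[
\frac1n\int SW^2\,d\lambda\le\frac1n\int pW\,d\lambda\le\frac1n+\frac1n\int_1^\Lambda\!\!\int p\,\mathbf 1\{uS<p\}\,d\lambda\,du.
\]
The inner integral has expectation at most $\Phi(u)$. Jensen's inequality completes the proof.
\end{proof}

\subsection{Coverage from nonnegativity}

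For $0\le l\le r$ and $0<\eta\le1/2$, let $\mc F_l(\eta)$ be the set of nonnegative $C^{l+1}$ functions $f$ on $B_{1/\eta}$ with $\sup_{B_1}f=1$ and $\|D^{l+1}f\|\le\eta$ everywhere.

\begin{lemma}[Compactness]\label{lem:compact}
Let $\eta_\nu\to0$ and $f_\nu\in\mc F_l(\eta_\nu)$. Then a subsequence converges in $C^l$ on compact sets to a nonzero polynomial $q$ that is nonnegative on $\R^d$ and has degree at most $2\lfloor l/2\rfloor$.
\end{lemma}

\begin{proof}
Let $q_\nu\in\mc P_l$ be the Taylor polynomial of $f_\nu$ at $0$. For $j\le l$ we have $\|D^j(f_\nu-q_\nu)(z)\|\le\eta_\nu|z|^{l+1-j}$. So the $q_\nu$ are bounded on $B_1$, and a subsequence converges to some $q\in\mc P_l$. Along it, $f_\nu\to q$ in $C^l$ on compact sets. Hence $\sup_{B_1}q=1$ and $q\ge0$ on $\R^d$. A nonzero nonnegative polynomial has even degree.
\end{proof}

\begin{lemma}[Small values at random contexts]\label{lem:small}
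There is $\eta=\eta(d,N,r)\in(0,1/2]$ with the following property. Let $0\le l\le r$, $m=2\lfloor l/2\rfloor$, $f\in\mc F_l(\eta)$ and $0<t<\eta$. Under the random design, $\Prob(\max_if(z_i)\le t)$ is zero if $m=0$, and is $\lesssim t^{\kappa/m}$ otherwise.
\end{lemma}

\begin{proof}
Fix $l$. We claim that for all sufficiently small $\eta$, each $f\in\mc F_l(\eta)$ admits integers $0\le\mu_i\le m$ and unit vectors $v_i$, for $i\le N'$, such that
\begin{equation}\label{eq:claim}
|\partial_{v_i}^{\mu_i}f|\ge\eta\ \text{ on }O_i,\qquad\sum_{i\le N'}\mu_i\le\frac{mN'}{k}.
\end{equation}
If not, take counterexamples $f_\nu$ with $\eta_\nu\to0$, and pass to a subsequence with limit $q$ as in Lemma~\ref{lem:compact}.

Suppose that $k=1$. Let every $\mu_i$ equal $\deg q$, and let $v_i$ be a unit vector at which the top homogeneous part of $q$ is nonzero. Then $\partial_{v_i}^{\mu_i}q$ is a nonzero constant, and $\sum_i\mu_i\le mN'$.

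Suppose that $k\ge2$. Let $\mu_i$ be the vanishing order of $q$ at $y_i$, and choose $v_i$ with $\partial_{v_i}^{\mu_i}q(y_i)\ne0$. This derivative is bounded away from zero on a neighborhood of $y_i$, which contains $y_i+B_{\eta_\nu}$ for large $\nu$. The bound for zeros on a grid gives $\sum_i\mu_i\le(N'/k^d)\,mk^{d-1}=mN'/k$.

In both cases, convergence in $C^l$ shows that $f_\nu$ satisfies \eqref{eq:claim} for large $\nu$. This contradiction proves the claim. Choose one $\eta$ that works for all $l\le r$.

If some $\mu_i$ is zero, then $f(z_i)\ge\eta>t$ and the probability is zero. This includes the case $m=0$. Otherwise, apply the sublevel set bound on each chord of the ball $O_i$ parallel to $v_i$. Fubini's theorem gives $\Prob(f(z_i)\le t)\lesssim t^{1/\mu_i}$. The $z_i$ are independent, and by the Cauchy--Schwarz inequality
\[
\sum_{i\le N'}\frac1{\mu_i}\ge\frac{(N')^2}{\sum_i\mu_i}\ge\frac{kN'}{m}=\frac{\kappa}{m}.\qedhere
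\]
\end{proof}

\begin{lemma}[Upper bound for the random design]\label{lem:upper}
Let $N$ and $d$ be arbitrary, and suppose that $N=1$ or $n\le h^{-(r+1)}$. Let
\[
\epsilon=n^{-1/2}+h^{r+1}+\max_mh^{\frac{m^2}{m+\kappa}}\,n^{-\frac{\kappa}{m+\kappa}},
\]
where $m$ ranges over the even integers in $[2,r]$. Then RCE with the random design and $\Lambda=2n\epsilon/\eta$ has expected error $\lesssim\epsilon$.
\end{lemma}

\begin{proof}
Take $h_0\le\rho\eta$. We first show that
\begin{equation}\label{eq:tail}
\Phi(u)\lesssim h^{r+1}+\sum_mh^mu^{-\kappa/m}\qquad\text{for }u>1/\eta.
\end{equation}
Episodes with $\eta F\le wh^{r+1}$ contribute $O(h^{r+1})$. For any other episode $x$, let $l\in\{0,\dots,r\}$ be the least integer with $\eta F(x)>w(x)h^{l+1}$. By Lemma~\ref{lem:envelope}, the function $f(z)=p(hz,x)/F(x)$ belongs to $\mc F_l(\eta)$. The event in the definition of $\Phi(u)$ is $\{\max_if(z_i)\le1/u\}$. By Lemma~\ref{lem:small}, it has probability zero if $l\le1$. If $l\ge2$, it has probability $\lesssim u^{-\kappa/m}$ with $m=2\lfloor l/2\rfloor$, and the minimality of $l$ gives $\eta F\le wh^l\le wh^m$. Integrating over $x$ proves \eqref{eq:tail}.

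We have $n\epsilon\ge1$, so $\Lambda>1/\eta$. The definition of $\epsilon$ gives $\epsilon^{1+\kappa/m}\ge h^mn^{-\kappa/m}$, and therefore $h^m\Lambda^{-\kappa/m}\le\epsilon$ for each $m$. Hence $\Phi(\Lambda)\lesssim\epsilon$. The assumption on $N$ and $n$ gives $(N-1)\Lambda h^{r+1}\lesssim\epsilon$. Finally,
\[
\int_1^\Lambda\Phi(u)\,du\lesssim1+\Lambda h^{r+1}+\sum_mh^m\int_1^\Lambda u^{-\kappa/m}\,du.
\]
A term with $m<\kappa$ is $O(1)$. A term with $m>\kappa$ is $\lesssim h^m\Lambda^{1-\kappa/m}\le\Lambda\epsilon$. A term with $m=\kappa$ occurs only if $N\ge2$. In that case $\Lambda\lesssim h^{-(r+1)}$, so the term is $h^m\log\Lambda\lesssim1$. The integral is thus $\lesssim1+\Lambda\epsilon\lesssim n\epsilon^2$, and Lemma~\ref{lem:error} gives the result.
\end{proof}

The fixed design relies on the following fact.

\begin{lemma}\label{lem:lattice}
A nonnegative polynomial $q\in\mc P_{2j}$ that vanishes on $Z_{d,j}=\{z\in\mathbb Z^d_{\ge0}:z_1+\dots+z_d\le j\}$ is zero.
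\end{lemma}

\begin{proof}
We use induction on $d+j$. If $d=0$ or $j=0$, then $q$ is a constant with a zero. Otherwise $q$ vanishes on the hyperplane $z_1=0$, by the case $(d-1,j)$. Every point of this hyperplane minimizes $q$, so $\partial_1q$ also vanishes there. Thus $q=z_1^2\tilde q$ with $\tilde q\in\mc P_{2j-2}$ nonnegative. Since $\tilde q$ vanishes on $(1,0,\dots,0)+Z_{d,j-1}$, it is zero by the case $(d,j-1)$.
\end{proof}

\begin{lemma}[Upper bound for the fixed design]\label{lem:upperfixed}
If $r\ge2\alpha-1$, then RCE with the fixed design and a suitable constant $\Lambda$ has expected error $\lesssim n^{-1/2}+h^{2\alpha}$.
\end{lemma}

\begin{proof}
For some constant $\eta'>0$, every $f\in\mc F_{2\alpha-1}(\eta')$ satisfies $\max_if(z_i)\ge\eta'$. Otherwise Lemma~\ref{lem:compact} would give a nonzero nonnegative $q\in\mc P_{2\alpha-2}$ vanishing at every $z_i$, contrary to Lemma~\ref{lem:lattice}.

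Take $h_0\le\rho\eta'$ and $\Lambda=2/\eta'$. If $\eta'F(x)>w(x)h^{2\alpha}$, then $p(h\,\cdot,x)/F(x)\in\mc F_{2\alpha-1}(\eta')$, so $x$ does not contribute to $\Phi(\Lambda)$. Hence $\Phi(\Lambda)\lesssim h^{2\alpha}$, and Lemma~\ref{lem:error} applies.
\end{proof}

\subsection{Lower bounds}

Let $X$ be a finite set, and let $(P_s)_{s\in X}$ be nonnegative polynomials with
\begin{equation}\label{eq:admissible}
\sum_{s\in X}\ \sup_{c\in\mc C}\ \max_{0\le j\le r+1}\|D^jP_s(c)\|\le1.
\end{equation}
For $\theta\in\{\pm1\}^X$, define a CMDP with one action as follows. The initial state moves to $s\in X$ with probability $P_s(c)/2$, and to an absorbing state otherwise. Each $s\in X$ moves to the absorbing state with reward $\theta_s$. All other rewards are zero. This CMDP satisfies our assumptions with the counting measure, and
\[
J(c)=\frac\gamma2\sum_{s\in X}\theta_sP_s(c).
\]
The transition function is the same for all $\theta$, so it may be revealed to the agent in full.

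\begin{lemma}[Hidden rewards]\label{lem:hidden}
Let $\theta$ be uniform, and let $V\subset X$ be the set of states visited in training. For every estimator, even with adaptively chosen contexts,
\[
\E\sup_{B_h}|\widehat J-J|\gtrsim\E\sup_{c\in B_h}\Bigl(\sum_{s\notin V}P_s(c)^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
The likelihood of a training transcript depends on $\theta$ only through the signs of its visited states. Given the transcript, the agent's internal randomness and these signs, the other signs are therefore independent and uniform. For each $c$, the sum $Y=\sum_{s\notin V}\theta_sP_s(c)$ is conditionally symmetric, so $\E|y-Y|\ge\E|Y|$ for every real $y$. Since $\E Y^4\le3(\E Y^2)^2$, H\"older's inequality gives $\E|Y|\ge(\E Y^2/3)^{1/2}$. Take the supremum over $c$ and then the expectation.
\end{proof}

\begin{lemma}\label{lem:lower}
For even $m\ge2$, let $\epsilon_m=h^{\alpha m}(nh^{\alpha m})^{-N/(m+N)}$. The following bounds hold, with constants in (c) and (d) that may also depend on $m$.
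\begin{enumerate}
\item[(a)] $\mc R_\fix\ge\mc R_\rand\gtrsim n^{-1/2}$.
\item[(b)] $\mc R_\fix\gtrsim h^{2\alpha}$.
\item[(c)] $\mc R_\rand\gtrsim\epsilon_m$.
\item[(d)] If $nh^{\alpha m}\ge1$, every adaptive method with $nN$ episodes and at most $N$ distinct contexts in $B_h$ has worst-case expected error $\gtrsim\epsilon_m/\log^N(2n)$.
\item[(e)] If $N\le d$, then $\mc R_\rand\gtrsim h^{r+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Throughout, $\beta>0$ is a constant small enough for \eqref{eq:admissible} and the bounds on the rewards to hold.

(a) Take $|X|=2nN$ and $P_s=1/|X|$. Each episode visits at most one state of $X$, so at least $nN$ states are unvisited. Apply Lemma~\ref{lem:hidden}.

(b) Choose $q\in\mc P_\alpha$ of norm one that vanishes at the training contexts. Let $X$ consist of one state, with $P=\beta q^2$. This state is never visited. Since $\|q(h\,\cdot)\|\ge h^\alpha$, we have $\sup_{B_h}P\gtrsim h^{2\alpha}$. Apply Lemma~\ref{lem:hidden}.

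(c) If $nh^{\alpha m}<1$, then $\epsilon_m\le1/n$ and (a) suffices. Otherwise fix a subspace $\mc Q\subset\mc P_\alpha$ of dimension $N+1$. For $0<\delta\le1$, let $X$ be a maximal $\delta$-separated subset of its unit sphere, so that $|X|\asymp\delta^{-N}$. For $q\in X$ put
\[
P_q(c)=\frac{\beta}{|X|}\bigl(h^\alpha q(c/h)\bigr)^m.
\]
As a polynomial in $c$, $h^\alpha q(c/h)$ has coefficients bounded by one. So \eqref{eq:admissible} holds with $\beta$ independent of $h$ and $\delta$. Moreover,
\begin{equation}\label{eq:mass}
\sup_{B_h}P_q\asymp h^{\alpha m}\delta^N\qquad\text{for every }q\in X.
\end{equation}
For any contexts $hz_1,\dots,hz_N$, some unit vector of $\mc Q$ vanishes at all $z_i$. Its nearest point $q^*\in X$ satisfies
\begin{equation}\label{eq:quiet}
|q^*(z_i)|\le C_1\delta\qquad\text{for all }i,
\end{equation}
with a constant $C_1$. Given the contexts, the state $q^*$ is therefore visited with probability $\lesssim nh^{\alpha m}\delta^{N+m}$. Take $\delta=\delta_0(nh^{\alpha m})^{-1/(N+m)}$, with the constant $\delta_0$ small enough that this probability is at most $1/2$. Lemma~\ref{lem:hidden} and \eqref{eq:mass} give an error $\gtrsim h^{\alpha m}\delta^N\asymp\epsilon_m$.

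(d) Use the family from (c) with
\[
L=L_0\lceil\log(2n)\rceil,\qquad\delta=\delta_0\bigl(nh^{\alpha m}L^{m+1}\bigr)^{-1/(N+m)}.
\]
Since $1\le N(m+1)/(N+m)\le N$, we have $\delta_0^{-N}L\lesssim|X|\lesssim\delta_0^{-N}nL^N$. Choosing first $\delta_0$ small and then the integer $L_0$ large, we get $L\le|X|\le2^{L-1}$. For $q\in X$, let $X_q$ consist of the $L$ points of $X$ nearest to $q$. Since $X$ is $\delta$-dense in the sphere, a volume comparison shows that they lie within $O(L\delta)$ of $q$.

Call an episode \emph{$q$-quiet} if its context $hz$ satisfies $|q(z)|\le C_1\delta$. Given the past, the probability that the next episode is $q$-quiet and visits $X_q$ is at most a number $\zeta\lesssim L\,h^{\alpha m}\delta^N(L\delta)^m=\delta_0^{N+m}/n$. For small $\delta_0$ we have $nN\zeta\le1/2$. The probability that $L$ or more episodes have this property is then at most $\binom{nN}{L}\zeta^L\le2^{-L}$.

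By a union bound, with probability at least $1/2$ this happens for no $q\in X$. Apply this to a point $q^*$ satisfying \eqref{eq:quiet} for the contexts that were used. All episodes are $q^*$-quiet, so some state of $X_{q^*}$ is unvisited. Lemma~\ref{lem:hidden} and \eqref{eq:mass} give an error $\gtrsim h^{\alpha m}\delta^N\gtrsim\epsilon_mL^{-N}$.

(e) Take one state and one action with reward $\beta q(c)$, where $q$ is uniform in the unit ball $\mc K$ of $\mc P_{r+1}$. Condition on the contexts. Since $N\le d$, an affine function $\psi$ of norm one vanishes at all of them. Put $v=\psi^{r+1}/(2\|\psi^{r+1}\|)$. We have $\sup_{B_h}|\psi|=|\psi(0)|+h|\nabla\psi|\ge h$, so $\sup_{B_h}|v|\gtrsim h^{r+1}$.

For $q\in\mc K/2$, the polynomials $q+v$ and $q-v$ lie in $\mc K$ and produce the same observations. Their expected errors thus sum to at least $2\beta\sup_{B_h}|v|$. Integrating over $\mc K/2$ shows that the average error over $\mc K$ is at least $2^{-\dim\mc P_{r+1}}\beta\sup_{B_h}|v|$.
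\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main}, \ref{thm:fixed} and \ref{thm:orders}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $\alpha=k=1$ and $\kappa=N$. The upper bound is Lemma~\ref{lem:upper}. The lower bound follows from parts (a), (c) and (e) of Lemma~\ref{lem:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Combine Lemma~\ref{lem:upperfixed} with parts (a) and (b) of Lemma~\ref{lem:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orders}]
Theorem~\ref{thm:fixed} gives $\omega_\fix=2\alpha$. For $r=1$ and $N\le d$, it gives $\omega_\rand\ge2$, and Lemma~\ref{lem:lower}(e) gives the reverse inequality.

Let $r\ge8\kappa$ and $n=\lceil h^{-8\kappa}\rceil$, so that $n\le h^{-(r+1)}$. Since
\[
\frac{m^2+8\kappa^2}{m+\kappa}=4\kappa+\frac{(m-2\kappa)^2}{m+\kappa}\ge4\kappa,
\]
Lemma~\ref{lem:upper} gives error $O(h^{4\kappa})$. Hence $\omega_\rand\ge4\kappa$.

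Now let $r$ be arbitrary, $\omega>4N\alpha$, $n=\lceil h^{-2\omega}\rceil$ and $m=2N$. Then $nh^{\alpha m}\ge1$ and
\begin{equation}\label{eq:critical}
\epsilon_{2N}\asymp h^{(4N\alpha+2\omega)/3},\qquad\text{where }\frac{4N\alpha+2\omega}{3}<\omega.
\end{equation}
By parts (c) and (d) of Lemma~\ref{lem:lower}, the error is not $O(h^\omega)$, even for adaptive methods.

Finally, $N'\ge N/2$ and $k\ge N^{1/d}/2$ give $4\kappa\ge N^{1+1/d}$. Also $\dim\mc P_{dk}\ge(k+1)^d>N$, so $\alpha\le dk\le dN^{1/d}$.
\end{proof}

\subsection{Policy selection}

\begin{proof}[Proof of Theorem~\ref{thm:policies}]
The regret of the maximizing rule is at most $2\sum_{\pi\in\Pi}\sup_{B_h}|\widehat J(\pi,\cdot)-J(\pi,\cdot)|$. This proves the first claim.

For the converse, use the family from Lemma~\ref{lem:lower}(b) for a fixed design. For a random design, use the family from Lemma~\ref{lem:lower}(c) with $m=2N$ and $n=\lceil h^{-2\omega}\rceil$, where $\omega>4N\alpha$. Denote its return by $J_1$, and let $K=\max_{s\in X}\sup_{B_h}P_s$. Then $K\gtrsim h^{2\alpha}$ or $K\gtrsim\epsilon_{2N}$, respectively. By reducing $\beta$ we may assume that $K\le1/2$.

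Fix a set of interpolation nodes $\mc Y'\subset B_1$ for $\mc P_\alpha$. In both families, equivalence of norms gives $\max_{y\in\mc Y'}P_s(hy)\gtrsim K$ for every $s\in X$. Draw $\theta$, $c^*\in h\mc Y'$ and $\xi\in[-K,K]$ independently and uniformly. Add a second action at the initial state, which moves to the absorbing state with the constant reward $J_1(c^*)+\xi\in[-1,1]$. Let $\Pi$ consist of the two choices of initial action. At $c^*$, the second policy beats the first by exactly $\xi$.

The visited set $V$ is independent of $(\theta,c^*,\xi)$, and with probability at least $1/2$ it misses a state of $X$. Let $s$ be the first such state in a fixed ordering, and put $b=\gamma P_s(c^*)/2\le K/2$. With probability bounded below, $s$ exists and $b\gtrsim K$. On this event, reveal $c^*$ and all signs other than $\theta_s$. The only information about $(\theta_s,\xi)$ in the data is then $u=b\theta_s+\xi$.

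Under either value of $\theta_s$, the variable $u$ has density $1/(2K)$ on $[-b/2,b/2]$, because $3b/2\le K$. When $u$ lies in this interval, $\xi$ is therefore equally likely to be $u-b\le-b/2$ or $u+b\ge b/2$. So every rule has conditional expected regret at $c^*$ of at least
\[
\frac{b}{2K}\cdot\frac12\cdot\frac b2=\frac{b^2}{8K}\gtrsim K.
\]
The lower bounds on $K$ and \eqref{eq:critical} now rule out orders above $2\alpha$ and $4N\alpha$, respectively.
\end{proof}

\end{document}
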